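\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}

\title{$\gamma$-matrix preconditioners: a short proof of clustering by a trace inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To precondition a real symmetric Toeplitz matrix, Boccuto, Gerace, Giorgetti and Greco use the nearest $\gamma$-matrix in the Frobenius norm. We give a short proof of their clustering theorem. For a strictly positive generating function in the Wiener class, we show that the mean of any $N$ eigenvalues of the preconditioned matrix differs from $1$ by at most an explicit quantity, which does not depend on the order of the matrix and tends to $0$ as $N$ grows. Clustering around $1$ follows at once. The proof needs neither a splitting into matrices of small rank and small norm nor an eigenvalue perturbation theorem. Moreover, we show by an example that the positivity hypothesis cannot be omitted.
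\end{abstract}

\section{Introduction}

Linear systems with a positive definite Toeplitz matrix are commonly solved by the preconditioned conjugate gradient method. Convergence is fast when all but a few eigenvalues of the preconditioned matrix lie near $1$ (see, e.g., \cite{ChanNg}). A standard preconditioner is the matrix nearest to the given one, in the Frobenius norm, within an algebra diagonalized by a fast transform. This choice has been studied for the circulant algebra (see, e.g., \cite{TChan,RChanSpec,ChanYeung}), for the Hartley algebra (see, e.g., \cite{BF,Jin}) and for general algebras (see, e.g., \cite{DBS,Serra}).

Boccuto, Gerace, Giorgetti and Greco \cite{BGGG} consider the algebra of \emph{$\gamma$-matrices}, which is diagonalized by the real Fourier basis. Let $T_n(f)$ be generated by a real even function $f$ in the Wiener class, and let $G_n(f)$ be the nearest $\gamma$-matrix. Their main result on preconditioning \cite[Theorem 6.3]{BGGG} has two parts. The first says that, for large $n$, the spectrum of $G_n(f)$ lies in any prescribed neighbourhood of the range of $f$. The second says that the spectrum of $G_n(f)^{-1}T_n(f)$ is clustered around $1$. The second part requires the usual hypothesis $f_{\min}>0$, which is not printed in their statement but is used at the end of their proof. That proof starts from explicit formulas for the entries of $G_n(f)$, estimates them according to the parities of $n$ and of the index, and concludes by the Cauchy interlace and Courant--Fischer theorems.

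The shortest earlier route to this theorem known to us is the general one of \cite{DBS,Serra}, which builds on \cite{ChanYeung,Tyrt96} (see also \cite[\S3]{KNS} and, for a recent account, \cite{FFLS}). It applies because every symmetric circulant matrix is a $\gamma$-matrix, and it has four steps:
\begin{itemize}
\item[(a)] approximate $f$ by a trigonometric polynomial $p$, and control the effect on both matrices;
\item[(b)] bound $\|T_n(p)-G_n(p)\|_F$ uniformly in $n$, by comparison with a circulant matrix;
\item[(c)] deduce that $T_n(f)-G_n(f)$ is the sum of a matrix of small norm and one of bounded rank;
\item[(d)] pass from this splitting to the eigenvalues of $G_n(f)^{-1}T_n(f)$ by a minimax argument.
\end{itemize}

In this paper we keep only the comparison with a circulant matrix, and dispense with (a), (c) and (d). We collect $N$ eigenvectors in a single test matrix $A$, and move the Frobenius projection from $T_n(f)$ onto $A$. Each coefficient $t_k$ of $f$ is then multiplied by a sum of only $k$ entries, which is estimated by the inequality $|a_{i,j}|\le (a_{i,i}+a_{j,j})/2$ for positive semidefinite matrices. For $f_{\min}>0$ in the Wiener class, the outcome is that the mean of any $N$ preconditioned eigenvalues is within
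\[
\frac{4}{f_{\min}}\sum_{k=1}^{\infty}\min\Bigl\{\frac kN,\,1\Bigr\}\,|t_k|
\]
of $1$, for every order $n\ge N$. This is a quantitative form of the clustering theorem.

The separate ingredients are classical. The properties of the projection, and with them the first part of the theorem, are well known (see, e.g., \cite{CJY,Serra}). The comparison matrix is the circulant of R.~Chan \cite{RChanHerm}. Testing sums of eigenvalues by traces is the idea of Ky Fan's maximum principle \cite{Fan}, and the trace norm of the difference between band Toeplitz and circulant matrices is estimated in \cite[\S8]{Koshkin}. Our contribution is to combine these ideas in Lemma \ref{key} and to read the clustering directly from it. No result of the cited papers is assumed in the proofs.

In Section 2 we describe the nearest $\gamma$-matrix. In Section 3 we prove the trace inequality and the clustering theorem. In Section 4, on which the proof does not depend, we discuss the hypotheses on $f$.

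\section{Spectral properties of the nearest $\gamma$-matrix}

Let $n$ be a positive integer. Rows and columns are numbered from $0$ to $n-1$. Set $\theta_j=2\pi j/n$ and
\[
\mathbf{u}^{(j)}=(\cos l\theta_j)_{l=0}^{n-1},\qquad
\mathbf{v}^{(j)}=(\sin l\theta_j)_{l=0}^{n-1}.
\]
The vectors $\q^{(j)}=\mathbf{u}^{(j)}/\|\mathbf{u}^{(j)}\|$, $0\le j\le n/2$, and $\q^{(n-j)}=\mathbf{v}^{(j)}/\|\mathbf{v}^{(j)}\|$, $0<j<n/2$, form the real Fourier basis of $\mathbb{R}^n$, which is orthonormal. If $Q_n$ is the matrix with these columns, the set of \emph{$\gamma$-matrices} is
\[
\mathcal{G}_n=\{Q_n\Lambda Q_n^T:\ \Lambda \text{ is real and diagonal}\}.
\]

We write $\langle A,B\rangle=\tr(A^TB)$ for the Frobenius product, and $A\preceq B$ when $B-A$ is positive semidefinite. Let $P$ be the orthogonal projection of $\mathbb{R}^{n\times n}$ onto $\mathcal{G}_n$, so that $P(A)$ is the unique $\gamma$-matrix nearest to $A$. The matrices $\q^{(j)}\q^{(j)T}$ form an orthonormal basis of $\mathcal{G}_n$, and hence
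\begin{equation}\label{proj}
P(A)=\sum_{j=0}^{n-1}\bigl(\q^{(j)T}A\,\q^{(j)}\bigr)\,\q^{(j)}\q^{(j)T}.
\end{equation}

\begin{proposition}\label{basic}
The following properties hold.
\begin{description}
\item[{\rm \ref{basic}.1)}] If $A$ is symmetric and $aI\preceq A\preceq bI$, then $aI\preceq P(A)\preceq bI$ and $\tr P(A)=\tr A$.
\item[{\rm \ref{basic}.2)}] Every real symmetric circulant matrix belongs to $\mathcal{G}_n$.
\end{description}
\end{proposition}

\begin{proof}
\ref{basic}.1) By (\ref{proj}), the eigenvalues of $P(A)$ are the diagonal entries of $Q_n^TAQ_n$. These lie in $[a,b]$ and add up to $\tr A$.

\ref{basic}.2) The circulant matrix with first row $(c_0,\dots,c_{n-1})$ multiplies $\mathbf{u}^{(j)}+\mathrm{i}\mathbf{v}^{(j)}$ by $\sum_h c_he^{\mathrm{i}h\theta_j}$. If the matrix is real and symmetric, this eigenvalue is real. Taking real and imaginary parts, we see that all columns of $Q_n$ are eigenvectors.
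\end{proof}

\section{Preconditioning of symmetric Toeplitz matrices}

We begin with the trace inequality.

\begin{lemma}\label{key}
Let $T=(t_{|i-j|})_{i,j}$ be a real $n\times n$ Toeplitz matrix, and let $A$ be a real symmetric matrix with $0\preceq A\preceq I$ and $\tr A\le N$. Then
\[
|\langle A,\,T-P(T)\rangle|\le 4\sum_{k=1}^{n-1}\min\{k,N\}\,|t_k|.
\]
\end{lemma}

\begin{proof}
Let $C$ be the symmetric circulant matrix with first row
\[
(t_0,\ t_1+t_{n-1},\ t_2+t_{n-2},\ \dots,\ t_{n-1}+t_1).
\]
The matrix $C-T$ has zero diagonal, and its $(i,j)$ entry is $t_{n-|i-j|}$ for $i\ne j$. So $t_k$ occupies two corner diagonals of length $k$. For $M=(m_{i,j})_{i,j}$, put $s_k(M)=\sum_{i=0}^{k-1}m_{i,\,i+n-k}$.

Set $B=P(A)$. Since $P$ is self-adjoint and $A-B$ is orthogonal to $C\in\mathcal{G}_n$, we get
\begin{equation}\label{dual}
\langle A,T-P(T)\rangle=\langle A-B,T\rangle=\langle A-B,T-C\rangle
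=2\sum_{k=1}^{n-1}t_k\bigl(s_k(B)-s_k(A)\bigr).
\end{equation}
Let $M$ be either $A$ or $B$. By \ref{basic}.1), $0\preceq M\preceq I$ and $\tr M\le N$. Thus any $k$ diagonal entries of $M$ add up to at most $\min\{k,N\}$, and $|m_{i,j}|\le(m_{i,i}+m_{j,j})/2$. Therefore
\[
|s_k(M)|\le\frac12\sum_{i=0}^{k-1}m_{i,i}+\frac12\sum_{i=n-k}^{n-1}m_{i,i}\le\min\{k,N\},
\]
and the assertion follows from (\ref{dual}).
\end{proof}

Now let $f$ be a real even function in the \emph{Wiener class}, that is
\[
f(\theta)=t_0+2\sum_{k=1}^{\infty}t_k\cos k\theta,\qquad t_k\in\mathbb{R},\qquad \sum_{k=1}^{\infty}|t_k|<\infty,
\]
with minimum $f_{\min}$ and maximum $f_{\max}$. Put $T_n(f)=(t_{|i-j|})_{i,j=0}^{n-1}$ and $G_n(f)=P(T_n(f))$. This is the preconditioner of \cite[\S6]{BGGG}. For a positive integer $N$, set
\[
\omega_f(N)=\sum_{k=1}^{\infty}\min\Bigl\{\frac kN,\,1\Bigr\}\,|t_k|.
\]
By dominated convergence, $\omega_f(N)\to0$ as $N\to\infty$. Eigenvalues are always counted with multiplicity.

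\begin{theorem}\label{main}
Let $f$ be a real even function in the Wiener class. For every $n\ge1$, the following statements hold.
\begin{description}
\item[{\rm \ref{main}.1)}] All eigenvalues of $G_n(f)$ belong to $[f_{\min},f_{\max}]$.
\item[{\rm \ref{main}.2)}] If $f_{\min}>0$, then the eigenvalues $\mu_0,\dots,\mu_{n-1}$ of $G_n(f)^{-1}T_n(f)$ are real, and for every set $J$ of $N\ge1$ indices
\[
\Bigl|\frac1N\sum_{j\in J}\mu_j-1\Bigr|\le\frac{4\,\omega_f(N)}{f_{\min}}.
\]
\item[{\rm \ref{main}.3)}] Let $f_{\min}>0$ and $\varepsilon>0$, and choose $N$, depending only on $f$ and $\varepsilon$, with $4\,\omega_f(N)\le\varepsilon f_{\min}$. Then fewer than $2N$ eigenvalues satisfy $|\mu_j-1|>\varepsilon$. So the spectrum of $G_n(f)^{-1}T_n(f)$ is clustered around $1$.
\end{description}
\end{theorem}

\begin{proof}
Write $T=T_n(f)$ and $G=G_n(f)$.

\ref{main}.1) For every $\x\in\mathbb{R}^n$ we have
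\begin{equation}\label{form}
\x^TT\x=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,\Bigl|\sum_{l=0}^{n-1}x_le^{\mathrm{i}l\theta}\Bigr|^2d\theta .
\end{equation}
By Parseval's identity, $f_{\min}I\preceq T\preceq f_{\max}I$. It remains to apply \ref{basic}.1).

\ref{main}.2) By the first part, $G\succeq f_{\min}I$ is positive definite. The matrix $G^{-1}T$ is similar to the symmetric matrix $G^{-1/2}TG^{-1/2}$. Let $\mathbf{y}_j$ be orthonormal eigenvectors of the latter, with eigenvalues $\mu_j$, and put $\x_j=G^{-1/2}\mathbf{y}_j$. Then
\[
\x_j^T(T-G)\,\x_j=\mu_j-1,\qquad \sum_{j=0}^{n-1}\x_j\x_j^T=G^{-1}\preceq\frac1{f_{\min}}\,I.
\]
Hence $A=f_{\min}\sum_{j\in J}\x_j\x_j^T$ satisfies $0\preceq A\preceq I$. As $A$ has rank $N$, also $\tr A\le N$. Lemma \ref{key} gives
\[
f_{\min}\Bigl|\sum_{j\in J}(\mu_j-1)\Bigr|=|\langle A,T-G\rangle|\le4N\,\omega_f(N).
\]

\ref{main}.3) By \ref{main}.2), the mean of any $N$ eigenvalues lies in $[1-\varepsilon,1+\varepsilon]$. Thus fewer than $N$ eigenvalues lie above this interval, and fewer than $N$ lie below it.
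\end{proof}

Statement \ref{main}.1) is \cite[6.3.1]{BGGG}, with no enlargement of the interval and no restriction on $n$. Statement \ref{main}.3) is \cite[6.3.2]{BGGG}, with the explicit constants $k=2N$ and $n_1=1$. Equivalently, the spectrum of $G_n(f)^{-1}(T_n(f)-G_n(f))$ is clustered around $0$.

\section{The hypotheses on the generating function}

Replacing $f$ by $-f$ does not change $G_n(f)^{-1}T_n(f)$. So Theorem \ref{main} gives clustering for every real even $f$ in the Wiener class that has no zeros. Zeros are known to impair optimal circulant preconditioners (see, e.g., \cite{Tyrt95}). The next example shows that they cannot be allowed in general here either, even when $G_n(f)$ is invertible.

\begin{proposition}\label{zero}
Let $f(\theta)=2-2\cos\theta$, $n\ge40$ and $r=\lfloor\sqrt n/(2\pi)\rfloor$. Then $G_n(f)$ is positive definite, and at least $r-1$ eigenvalues of $G_n(f)^{-1}T_n(f)$ are less than or equal to $1/2$.
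\end{proposition}

\begin{proof}
By (\ref{form}), $T=T_n(f)$ is positive definite, and by (\ref{proj}) so is $G=G_n(f)$. Let $C$ be the circulant matrix with first row $(2,-1,0,\dots,0,-1)$. Then
\[
\x^TT\x=\x^TC\x+2x_0x_{n-1}.
\]
For $1\le j\le r$ we have $\theta_j\le1/\sqrt n$ and $\q^{(j)}=\sqrt{2/n}\,\mathbf{u}^{(j)}$. So $\q^{(j)}$ is an eigenvector of $C$ with eigenvalue $f(\theta_j)\le\theta_j^2\le1/n$. By (\ref{proj}), it is an eigenvector of $G$ with eigenvalue
\[
f(\theta_j)+\frac4n\cos\theta_j\ge\frac2n.
\]
The vectors $\x$ in the span of $\q^{(1)},\dots,\q^{(r)}$ with $x_0=0$ form a space $V$ of dimension $r-1$, and on $V$
\[
\x^TT\x=\x^TC\x\le\frac1n\|\x\|^2\le\frac12\,\x^TG\x .
\]
On the other hand, the eigenvectors of $G^{-1}T$ with eigenvalue greater than $1/2$ span a space $W$ on which $\x^TT\x>\frac12\x^TG\x$ for $\x\ne\mathbf{0}$. Hence $V\cap W=\{\mathbf{0}\}$ and $\dim W\le n-(r-1)$.
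\end{proof}

\begin{remark}
No sign condition is needed for the difference $T_n(f)-G_n(f)$. Apply Lemma \ref{key} to the orthogonal projector onto the span of $N$ of its orthonormal eigenvectors. It follows that the mean of any $N$ of its eigenvalues has modulus at most $4\,\omega_f(N)$. So its spectrum is clustered around $0$ for every real even $f$ in the Wiener class.
\end{remark}

\begin{remark}
Like the method of \cite{ChanYeung,Serra}, the argument extends to every continuous even $2\pi$-periodic $f$ with $f_{\min}>0$, the $t_k$ being its Fourier coefficients. Let $p$ be a real even trigonometric polynomial and $\delta=\|f-p\|_\infty$. By (\ref{form}) and \ref{basic}.1), both $T_n(f-p)$ and $G_n(f-p)$ have spectral norm at most $\delta$. For $A$ as in Lemma \ref{key}, linearity then gives
\[
|\langle A,T_n(f)-G_n(f)\rangle|\le N\bigl(4\,\omega_p(N)+2\delta\bigr).
\]
So Theorem \ref{main} holds, with the same proof, if $4\,\omega_f(N)$ is replaced by $4\,\omega_p(N)+2\delta$. This quantity is made arbitrarily small by choosing first $p$, by the Weierstrass theorem, and then $N$.
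\end{remark}

\section{Conclusions}

We derived the clustering theorem of \cite{BGGG} from one trace inequality. For a strictly positive even generating function in the Wiener class, the mean of any $N$ preconditioned eigenvalues is within $4\,\omega_f(N)/f_{\min}$ of $1$, whatever the order of the matrix. The only facts used about $\gamma$-matrices are that they are the matrices diagonalized by a fixed orthogonal matrix and that they include the symmetric circulants. Finally, we showed that clustering can fail when the generating function has a zero.

\begin{thebibliography}{99}

\bibitem{BF} D.~Bini and P.~Favati, On a matrix algebra related to the discrete Hartley transform, \emph{SIAM J. Matrix Anal. Appl.} 14 (1993), 500--507.

\bibitem{BGGG} A.~Boccuto, I.~Gerace, V.~Giorgetti and F.~Greco, $\gamma$-matrices: a new class of simultaneously diagonalizable matrices, arXiv:2107.05890 (2021).

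\bibitem{RChanSpec} R.~H.~Chan, The spectrum of a family of circulant preconditioned Toeplitz systems, \emph{SIAM J. Numer. Anal.} 26 (1989), 503--506.

\bibitem{RChanHerm} R.~H.~Chan, Circulant preconditioners for Hermitian Toeplitz systems, \emph{SIAM J. Matrix Anal. Appl.} 10 (1989), 542--550.

\bibitem{CJY} R.~H.~Chan, X.-Q.~Jin and M.-C.~Yeung, The circulant operator in the Banach algebra of matrices, \emph{Linear Algebra Appl.} 149 (1991), 41--53.

\bibitem{ChanNg} R.~H.~Chan and M.~K.~Ng, Conjugate gradient methods for Toeplitz systems, \emph{SIAM Rev.} 38 (1996), 427--482.

\bibitem{ChanYeung} R.~H.~Chan and M.-C.~Yeung, Circulant preconditioners for Toeplitz matrices with positive continuous generating functions, \emph{Math. Comp.} 58 (1992), 233--240.

\bibitem{TChan} T.~F.~Chan, An optimal circulant preconditioner for Toeplitz systems, \emph{SIAM J. Sci. Statist. Comput.} 9 (1988), 766--771.

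\bibitem{DBS} F.~Di Benedetto and S.~Serra Capizzano, A unifying approach to abstract matrix algebra preconditioning, \emph{Numer. Math.} 82 (1999), 57--90.

\bibitem{Fan} K.~Fan, On a theorem of Weyl concerning eigenvalues of linear transformations I, \emph{Proc. Nat. Acad. Sci. USA} 35 (1949), 652--655.

\bibitem{FFLS} D.~Fasino, D.~Furch\`{\i}, V.~Loi and S.~Serra-Capizzano, Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result, arXiv:2610.16723 (2026).

\bibitem{Jin} X.-Q.~Jin, Hartley preconditioners for Toeplitz systems generated by positive continuous functions, \emph{BIT} 34 (1994), 367--371.

\bibitem{Koshkin} S.~Koshkin, The asymptotic trace norm of random circulants and the graph energy, arXiv:1610.02449 (2016).

\bibitem{KNS} K.~Kumar, M.~N.~N.~Namboodiri and S.~Serra-Capizzano, Korovkin results and Frobenius optimal approximants for infinite dimensional bounded linear operators, arXiv:1204.1696 (2012).

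\bibitem{Serra} S.~Serra, A Korovkin-type theory for finite Toeplitz operators via matrix algebras, \emph{Numer. Math.} 82 (1999), 117--142.

\bibitem{Tyrt95} E.~E.~Tyrtyshnikov, Circulant preconditioners with unbounded inverses, \emph{Linear Algebra Appl.} 216 (1995), 1--23.

\bibitem{Tyrt96} E.~E.~Tyrtyshnikov, A unifying approach to some old and new theorems on distribution and clustering, \emph{Linear Algebra Appl.} 232 (1996), 1--43.

\end{thebibliography}

\end{document}
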